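# A Short Convergence Proof for the Combined Smoothing and Regularization Method for Monotone Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Yamashita and Fukushima proposed a smoothing and regularization Newton method for the monotone Second-Order Cone Complementarity Problem (SOCCP). They proved its global and quadratic convergence when the mapping has a locally Lipschitzian Jacobian, the solution set is nonempty and bounded, and the Newton matrices at the outer iterates have only nonsingular accumulation points. We give a short proof of this theorem under the same assumptions. Boundedness of the iterates comes from one monotonicity inequality. The quadratic rate comes from a tangent line estimate for a convex function of one variable, together with the product rule. The proof needs no mountain pass theorem, degree theory, generalized Jacobians, semismoothness or Jacobian consistency. It also shows that the symmetry condition on the smoothing function and the spectral safeguard on the smoothing parameter can be omitted.

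**Key words.** second-order cone, complementarity problem, smoothing method, regularization method, quadratic convergence

**AMS subject classifications.** 90C33, 65K05

## 1 Introduction

We are concerned with the following *second-order cone complementarity problem* (SOCCP):

$$\begin{array}{rl}\text{Find} & (x,y)\in\Re^n\times\Re^n\\ \text{such that} & x\in\mathcal K,\ y\in\mathcal K,\ x^Ty=0,\ y=f(x).\end{array}\tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n$ is a product of second-order cones

$$\mathcal K^{l}:=\{(z_1,z_2)\in\Re\times\Re^{l-1}\mid \|z_2\|\le z_1\},\qquad \mathcal K^1:=[0,\infty).$$

The mapping $f:\Re^n\to\Re^n$ is always assumed continuously differentiable and *monotone*, meaning that $(x-x')^T(f(x)-f(x'))\ge0$ for all $x,x'$. Norms are Euclidean, and $\nabla F$ is the transposed Jacobian of $F$.

Fukushima, Luo and Tseng [8] carried the smoothing functions of Chen and Mangasarian [3] over to the SOCCP. Hayashi, Yamashita and Fukushima [10] combined these functions with regularization and Newton's method. Their main result [10, Theorem 4.4] assumes that $\nabla f$ is locally Lipschitzian, that the solution set is nonempty and bounded, and that the Newton matrices at the outer iterates have only nonsingular accumulation points. It concludes that each outer iteration is eventually one full Newton step and that the iterates converge quadratically to a solution.

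The global part of their proof follows Facchinei and Kanzow [6] and uses the mountain pass theorem. Hayashi [9] later obtained global convergence under a weaker Cartesian $P_0$ assumption from the theory of weakly univalent mappings, which rests on topological degree [7]. The local part of [10] computes the Clarke subdifferential of the projection on six regions, proves strong semismoothness, and establishes a quantitative form of the Jacobian consistency of Chen, Qi and Sun [4]. The extension to symmetric cones by Kong, Sun and Xiu [12] also relies on strong semismoothness and Jacobian consistency.

Another approach, due to Qi, Sun and Zhou [15], treats the smoothing parameter as a variable. For the SOCCP, Chen, Sun and Sun [5] proved the joint strong semismoothness that it requires for the square-root smoothing function. This property fails for some of the smoothing functions allowed in [10]; see Remark 4.1.

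In this paper, we prove the theorem of [10] directly. The main point is to compare the linearization of the smoothed projection at an iterate with the *value* of the exact projection at the solution. The exact projection then never has to be differentiated in any sense. Apart from textbook facts, the only result we quote is the Jacobian formula of [8], which is already needed to run the algorithm.

Several ingredients are borrowed. The boundedness proof adapts Minty's device [13] and the usual recession argument for monotone problems [1, 7]. The nonsingularity and line search arguments are standard and have counterparts in [8, 10]. The acceptance of the full step follows a familiar pattern [10, 14], which is also used in non-interior continuation methods [2, 11]. All of these arguments are written out below.

Section 2 recalls the spectral factorization and the smoothed equation. Section 3 states the algorithm and proves global convergence. Section 4 gives the linearization estimate and the main theorem, and Section 5 contains some closing comments.

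## 2 Preliminaries

### 2.1 Spectral factorization

A vector $z=(z_1,z_2)\in\Re\times\Re^{l-1}$ with $l\ge2$ can be written as $z=\lambda_1(z)u^1(z)+\lambda_2(z)u^2(z)$, with *spectral values* and *spectral vectors*

$$\lambda_i(z)=z_1+(-1)^i\|z_2\|,\qquad u^i(z)=\tfrac12\bigl(1,(-1)^i\omega\bigr),\qquad i=1,2.$$

Here $\omega=z_2/\|z_2\|$ if $z_2\neq0$, and $\omega$ is an arbitrary unit vector otherwise. The spectral vectors belong to $\mathcal K^l$, are orthogonal, and have length $1/\sqrt2$.

### 2.2 Smoothing functions

Fix a continuously differentiable convex function $\hat g:\Re\to\Re$ with

$$\lim_{\alpha\to-\infty}\hat g(\alpha)=0,\qquad \lim_{\alpha\to\infty}(\hat g(\alpha)-\alpha)=0,\qquad 0<\hat g'<1.\tag{2.1}$$

Put $\gamma_0(\alpha):=\max\{0,\alpha\}$ and $\gamma_\mu(\alpha):=\mu\hat g(\alpha/\mu)$ for $\mu>0$. The function $\hat g-\gamma_0$ increases on $(-\infty,0]$, decreases on $[0,\infty)$, and tends to $0$ at $\pm\infty$. Hence

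$$0\le\gamma_\mu(\alpha)-\gamma_0(\alpha)\le\hat g(0)\mu\qquad(\alpha\in\Re).\tag{2.2}$$

For $\mu\ge0$, define $P_\mu:\Re^n\to\Re^n$ block by block. On a block of dimension one it is $\gamma_\mu$, and on any other block it is

$$P_\mu(z):=\gamma_\mu(\lambda_1(z))u^1(z)+\gamma_\mu(\lambda_2(z))u^2(z).\tag{2.3}$$

This value does not depend on the choice of $\omega$ when $z_2=0$.

The vectors $P_0(z)$ and $P_0(z)-z$ have coefficients $\max\{0,\lambda_i\}$ and $\max\{0,-\lambda_i\}$ on each block, so they are orthogonal elements of $\mathcal K$. As $\mathcal K$ is self-dual,

$$(P_0(z)-z)^T(\xi-P_0(z))\ge0\qquad(\xi\in\mathcal K).\tag{2.4}$$

Thus $P_0$ is the Euclidean projection onto $\mathcal K$, and in particular it is nonexpansive.

**Proposition 2.1** [8, Proposition 5.2] *For $\mu>0$, the function* (2.3) *is continuously differentiable. If $z_2=0$, then $\nabla P_\mu(z)=\gamma_\mu'(z_1)I$. Otherwise, with $\lambda_i=\lambda_i(z)$ and $u^i=u^i(z)$,*

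$$\nabla P_\mu(z)=aI+2\sum_{i=1}^2\bigl(\gamma_\mu'(\lambda_i)-a\bigr)u^i(u^i)^T,\qquad a=\frac{\gamma_\mu(\lambda_2)-\gamma_\mu(\lambda_1)}{\lambda_2-\lambda_1}.$$

The last matrix is symmetric, with eigenvalues among $\gamma_\mu'(\lambda_1)$, $\gamma_\mu'(\lambda_2)$ and $a$. These numbers lie in $(0,1)$ by (2.1) and the mean value theorem. Collecting the blocks, we get

$$O\prec\nabla P_\mu(z)\prec I\qquad(z\in\Re^n,\ \mu>0).\tag{2.5}$$

### 2.3 Merit function

For $w=(x,y)$ and $\mu,\varepsilon\ge0$, let $f_\varepsilon(x):=f(x)+\varepsilon x$ and

$$H_{\mu,\varepsilon}(w):=\begin{pmatrix}x-P_\mu(x-y)\\ f_\varepsilon(x)-y\end{pmatrix},\qquad \Psi_{\mu,\varepsilon}(w):=\tfrac12\|H_{\mu,\varepsilon}(w)\|^2.$$

The *natural residual* $H_{\rm NR}:=H_{0,0}$ is locally Lipschitzian. Since $\mathcal K$ is a self-dual cone, $(x,f(x))$ solves (1.1) if and only if

$$x\in\mathcal K,\qquad f(x)^T(\xi-x)\ge0\quad(\xi\in\mathcal K),\tag{2.6}$$

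which is equivalent to $x=P_0(x-f(x))$. The solutions of (1.1) are therefore the zeros of $H_{\rm NR}$. With $\nu:=\sqrt m\,\hat g(0)$, the bound (2.2) gives

$$\|H_{\mu,\varepsilon}(w)-H_{0,\varepsilon}(w)\|\le\nu\mu,\qquad \|H_{\mu,\varepsilon}(w)-H_{\rm NR}(w)\|\le\nu\mu+\varepsilon\|x\|.\tag{2.7}$$

## 3 Global convergence

### 3.1 Algorithm

We state Algorithm 4.1 of [10] with a less restrictive rule for the parameters. We abbreviate $H_k:=H_{\mu_k,\varepsilon_k}$ and $\Psi_k:=\Psi_{\mu_k,\varepsilon_k}$, and write $w^{(k)}=(x^{(k)},y^{(k)})$.

**Algorithm 3.1** *Fix $\eta,\rho\in(0,1)$, $\sigma\in(0,1/2)$ and $\kappa>0$.*

**(Step 0)** Take $w^{(0)}\in\Re^{2n}$ and $\beta_0>0$. Put $\mu_0:=\varepsilon_0:=\|H_{\rm NR}(w^{(0)})\|$ and $k:=0$.

**(Step 1)** Stop if $H_{\rm NR}(w^{(k)})=0$. Otherwise, if $k\ge1$, put $\beta_k:=\beta_0\eta^k$ and take any $\mu_k,\varepsilon_k>0$ with

$$\max\{\mu_k,\varepsilon_k\}\le\min\bigl\{\kappa\|H_{\rm NR}(w^{(k)})\|^2,\ \mu_0\eta^k\bigr\}.\tag{3.1}$$

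**(Step 2)** Starting from $v:=w^{(k)}$, repeat the following.

- **(Step 2.1)** Solve $H_k(v)+\nabla H_k(v)^Td=0$ for $d$.
- **(Step 2.2)** If $\|H_k(v+d)\|\le\beta_k$, put $w^{(k+1)}:=v+d$ and go to Step 3.
- **(Step 2.3)** Take the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with $\Psi_k(v+\tau d)\le(1-2\sigma\tau)\Psi_k(v)$, and replace $v$ by $v+\tau d$.
- **(Step 2.4)** If $\|H_k(v)\|\le\beta_k$, put $w^{(k+1)}:=v$ and go to Step 3.

**(Step 3)** Increase $k$ by one and return to Step 1.

**Remark 3.1** The choice made in [10] has the form

$$\mu_k=\min\{\kappa'\|H_{\rm NR}(w^{(k)})\|^2,\ \mu_0\bar\eta^k,\ \bar\mu_k\},\qquad \varepsilon_k=\min\{\kappa''\|H_{\rm NR}(w^{(k)})\|^2,\ \varepsilon_0\bar\eta^k\}.$$

Here $\kappa',\kappa''>0$, $0<\bar\eta\le\eta$, and $\bar\mu_k\in(0,\infty]$ is a safeguard computed from the residual and the spectral values of $x^{(k)}-y^{(k)}$. This choice satisfies (3.1) with $\kappa=\max\{\kappa',\kappa''\}$. Every run of the algorithm of [10] is thus a run of Algorithm 3.1.

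**Proposition 3.1** *The matrix $\nabla H_{\mu,\varepsilon}(w)$ is nonsingular for all $w\in\Re^{2n}$, $\mu>0$ and $\varepsilon\ge0$.*

**Proof.** Put $D:=\nabla P_\mu(x-y)$. A null vector $(\xi,\zeta)$ of $\nabla H_{\mu,\varepsilon}(w)^T$ satisfies $(I-D)\xi+D\zeta=0$ and $\zeta=\nabla f_\varepsilon(x)^T\xi$. Monotonicity gives $0\le\xi^T\zeta=-\xi^T(D^{-1}-I)\xi$. By (2.5), $\xi=0$, and hence $\zeta=0$. ∎

### 3.2 Boundedness of the iterates

The following inequality bounds both the inner and the outer iterates.

**Lemma 3.1** *Let $\varepsilon\ge0$, $(r,s):=H_{0,\varepsilon}(x,y)$ and $p:=x-r$. Then $p\in\mathcal K$ and*

$$\bigl(f_\varepsilon(\xi+r)-r-s\bigr)^T(\xi-p)\ge\varepsilon\|\xi-p\|^2\qquad(\xi\in\mathcal K).\tag{3.2}$$

**Proof.** We have $p=P_0(x-y)\in\mathcal K$ and $p-(x-y)=f_\varepsilon(x)-r-s$. So (2.4) reads

$$(f_\varepsilon(x)-r-s)^T(\xi-p)\ge0.$$

Since $(\xi+r)-x=\xi-p$, monotonicity gives

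$$(f_\varepsilon(\xi+r)-f_\varepsilon(x))^T(\xi-p)\ge\varepsilon\|\xi-p\|^2.$$

The sum of these two inequalities is (3.2). ∎

The next proposition serves only to show that the algorithm is well-defined.

**Proposition 3.2** *For every $k$,* Step 2 *ends after finitely many repetitions.*

**Proof.** The direction $d$ exists by Proposition 3.1, and $\nabla\Psi_k(v)^Td=-2\Psi_k(v)$. If $\Psi_k(v)=0$, then $d=0$ and Step 2.2 ends the loop. Otherwise the step size in Step 2.3 exists because $\sigma<1$.

Suppose that the loop never ends. Then the values $\Psi_k(v)$ decrease and stay above $\beta_k^2/2$. By (2.7), the vectors $(r,s)=H_{0,\varepsilon_k}(v)$ are bounded. Taking $\xi=0$ in (3.2) gives $\varepsilon_k\|p\|\le\|f_{\varepsilon_k}(r)-r-s\|$. Hence the components $x=p+r$ and $y=f_{\varepsilon_k}(x)-s$ of $v$ are bounded. So are the directions $d$, since $d$ is a continuous function of $v\in\Re^{2n}$.

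As $\nabla\Psi_k$ is uniformly continuous on bounded sets,

$$\Psi_k(v+\tau d)=(1-2\tau)\Psi_k(v)+o(\tau)$$

uniformly over the inner iterates. Since $\Psi_k(v)>\beta_k^2/2$, the step sizes are bounded away from zero. Step 2.3 then forces $\Psi_k(v)\to0$, a contradiction. ∎

The algorithm therefore either stops at a solution or generates an infinite sequence.

**Theorem 3.1** *Suppose that the solution set of* (1.1) *is nonempty and bounded. Then every infinite sequence $\{w^{(k)}\}$ generated by Algorithm* 3.1 *is bounded and satisfies*

$$\|H_{\rm NR}(w^{(k)})\|=O(\beta_k).\tag{3.3}$$

*In particular, all its accumulation points solve* (1.1).

**Proof.** For $k\ge1$, let $(r^{(k)},s^{(k)}):=H_{0,\varepsilon_{k-1}}(w^{(k)})$ and $p^{(k)}:=x^{(k)}-r^{(k)}\in\mathcal K$. By Step 2 and (2.7),

$$\|(r^{(k)},s^{(k)})\|\le\beta_{k-1}+\nu\mu_{k-1}\to0.$$

Suppose that $\{p^{(k)}\}$ is unbounded. Along a subsequence, $\|p^{(k)}\|\to\infty$ and $p^{(k)}/\|p^{(k)}\|$ tends to a unit vector $\bar p\in\mathcal K$. For fixed $\xi\in\mathcal K$, the left-hand side of (3.2) is nonnegative and its first factor tends to $f(\xi)$. Dividing by $\|p^{(k)}\|$ and passing to the limit, we obtain $f(\xi)^T\bar p\le0$.

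Let $(\bar x,f(\bar x))$ be a solution, and put $x_t:=\bar x+t\bar p\in\mathcal K$ for $t\ge0$. By the last inequality, monotonicity and (2.6),

$$f(\xi)^T(\xi-x_t)\ge f(\xi)^T(\xi-\bar x)\ge f(\bar x)^T(\xi-\bar x)\ge0\qquad(\xi\in\mathcal K).$$

Replace $\xi$ by $x_t+\tau(\xi-x_t)$ with $\tau\in(0,1]$, divide by $\tau$, and let $\tau\downarrow0$. This gives $f(x_t)^T(\xi-x_t)\ge0$ for all $\xi\in\mathcal K$. By (2.6), $(x_t,f(x_t))$ is a solution for every $t\ge0$, which is impossible because the solution set is bounded.

Hence $\{p^{(k)}\}$ is bounded, and so are $x^{(k)}=p^{(k)}+r^{(k)}$ and $y^{(k)}=f_{\varepsilon_{k-1}}(x^{(k)})-s^{(k)}$. Finally, (2.7) and (3.1) give

$$\|H_{\rm NR}(w^{(k)})\|\le\beta_{k-1}+\nu\mu_{k-1}+\varepsilon_{k-1}\|x^{(k)}\|=O(\eta^k),$$

which is (3.3). ∎

## 4 Quadratic convergence

### 4.1 Linearization of the smoothing function

We show that the linearization of $P_\mu$ at a point near $z^*$ predicts $P_0(z^*)$ accurately, whether or not $P_0$ is differentiable at $z^*$. We begin in dimension one.

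**Lemma 4.1** *Fix $\alpha^*\in\Re$. There is a neighborhood of $\alpha^*$ such that, for all $\alpha$ in it and all $\mu>0$,*

$$\bigl|\gamma_\mu(\alpha)+\gamma_\mu'(\alpha)(\alpha^*-\alpha)-\gamma_0(\alpha^*)\bigr|\le\hat g(0)\mu.$$

**Proof.** Let $\alpha':=2\alpha-\alpha^*$. If $\alpha^*=0$, or if $\alpha^*\ne0$ and $|\alpha-\alpha^*|<|\alpha^*|/2$, then $0$ does not lie strictly between $\alpha^*$ and $\alpha'$. So $\gamma_0$ is affine between these points, and

$$2\gamma_0(\alpha)-\gamma_0(\alpha')=\gamma_0(\alpha^*).$$

The convex function $\gamma_\mu$ lies above its tangent at $\alpha$. Applying this at $\alpha'$ and at $\alpha^*$ gives

$$2\gamma_\mu(\alpha)-\gamma_\mu(\alpha')\ \le\ \gamma_\mu(\alpha)+\gamma_\mu'(\alpha)(\alpha^*-\alpha)\ \le\ \gamma_\mu(\alpha^*).$$

By (2.2), the left end is at least $\gamma_0(\alpha^*)-\hat g(0)\mu$ and the right end is at most $\gamma_0(\alpha^*)+\hat g(0)\mu$. ∎

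**Proposition 4.1** *Fix $z^*\in\Re^n$. There are a constant $C$ and a neighborhood of $z^*$ such that, for all $z$ in it and all $\mu\in(0,1]$,*

$$\bigl\|P_\mu(z)+\nabla P_\mu(z)^T(z^*-z)-P_0(z^*)\bigr\|\le C\bigl(\mu+\|z-z^*\|^2\bigr).\tag{4.1}$$

**Proof.** It suffices to treat one block, and Lemma 4.1 covers blocks of dimension one. On any other block, put $h:=z^*-z$ and

$$\ell_i:=\gamma_\mu(\lambda_i(z))+\gamma_\mu'(\lambda_i(z))\bigl(\lambda_i(z^*)-\lambda_i(z)\bigr),\qquad i=1,2.$$

Since $\lambda_i$ is continuous, Lemma 4.1 gives $|\ell_i-\gamma_0(\lambda_i(z^*))|\le\hat g(0)\mu$ for $z$ near $z^*$. By (2.3), it remains to show that

$$P_\mu(z)+\nabla P_\mu(z)^Th=\ell_1u^1(z^*)+\ell_2u^2(z^*)+O(\|h\|^2)\tag{4.2}$$

uniformly in $\mu\in(0,1]$, for some admissible choice of the spectral vectors of $z^*$.

If $z_2^*=0$, we may choose $u^i(z^*):=u^i(z)$. For $t\in[0,1]$, the point $z+th$ then has the same spectral vectors, and its spectral values are $\lambda_i(z)+t(\lambda_i(z^*)-\lambda_i(z))$. Differentiating $P_\mu(z+th)$ from the right at $t=0$ gives (4.2) with no remainder.

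If $z_2^*\ne0$, then $\lambda_i$ and $u^i$ are infinitely differentiable near $z^*$. By the product rule, the left-hand side of (4.2) equals

$$\sum_{i=1}^2\Bigl\{\gamma_\mu(\lambda_i(z))\bigl[u^i(z)+\nabla u^i(z)^Th\bigr]+\gamma_\mu'(\lambda_i(z))\bigl[(\nabla\lambda_i(z)^Th)\,u^i(z)\bigr]\Bigr\}.$$

The two square brackets do not involve $\mu$. By Taylor's theorem, they equal $u^i(z^*)$ and $(\lambda_i(z^*)-\lambda_i(z))u^i(z^*)$, respectively, up to $O(\|h\|^2)$. Their coefficients are bounded uniformly in $\mu\in(0,1]$ by (2.1) and (2.2). This proves (4.2). ∎

**Remark 4.1** The closest earlier result we know is that of Chen, Sun and Sun [5]. For $\hat g(\alpha)=(\alpha+\sqrt{\alpha^2+4})/2$, the estimate (4.1) can be deduced from the strong semismoothness of $(\mu,z)\mapsto P_\mu(z)$ proved there. That argument cannot cover all the smoothing functions of [10]. For example,

$$\hat g(\alpha)=\max\{0,\alpha\}+(1+|\alpha|)^{-1/2}$$

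is convex and continuously differentiable, and it satisfies (2.1) and the symmetry condition $\hat g(\alpha)-\alpha=\hat g(-\alpha)$ of [10]. But $\gamma_\mu(-1)=\mu^{3/2}(1+\mu)^{-1/2}$ has value and right derivative zero at $\mu=0$ without being $O(\mu^2)$, so joint strong semismoothness fails.

### 4.2 Main theorem

By Remark 3.1, the following result contains [10, Theorem 4.4].

**Theorem 4.1** *Let $f$ be monotone with $\nabla f$ locally Lipschitzian, and let $\{w^{(k)}\}$ be an infinite sequence generated by Algorithm* 3.1. *Assume that*

(i) *the solution set of* (1.1) *is nonempty and bounded;*

(ii) *the sequence $\{\nabla H_{\mu_k,\varepsilon_k}(w^{(k)})\}$ has no singular accumulation point.*

*Then*

(a) *for all large $k$, the first Newton step in* Step 2 *passes the test of* Step 2.2;

(b) *$\{w^{(k)}\}$ converges to a solution $w^*$ of* (1.1), *and $\|w^{(k+1)}-w^*\|=O(\|w^{(k)}-w^*\|^2)$.*

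**Proof.** By Theorem 3.1, the sequence is bounded and has an accumulation point $w^*=(x^*,y^*)$ with $H_{\rm NR}(w^*)=0$. Put

$$e_k:=\|w^{(k)}-w^*\|,\qquad J_k:=\nabla H_k(w^{(k)})^T,\qquad d^{(k)}:=-J_k^{-1}H_k(w^{(k)}).$$

The set $\{J_k\}$ is bounded by (2.5) and the boundedness of the iterates. Its closure consists of nonsingular matrices by Proposition 3.1 and (ii). Hence $\{J_k^{-1}\}$ is bounded.

The following estimates concern those large $k$ for which $e_k$ is sufficiently small, and their constants are independent of $k$. Since $H_{\rm NR}$ is locally Lipschitzian, (3.1) gives

$$\mu_k+\varepsilon_k=O(e_k^2).\tag{4.3}$$

Write $z^{(k)}:=x^{(k)}-y^{(k)}$ and $z^*:=x^*-y^*$. Using $x^*=P_0(z^*)$ and $y^*=f(x^*)$, we find

$$\begin{aligned}J_k(w^*-w^{(k)}-d^{(k)})&=H_k(w^{(k)})+J_k(w^*-w^{(k)})\\ &=\begin{pmatrix}P_0(z^*)-P_{\mu_k}(z^{(k)})-\nabla P_{\mu_k}(z^{(k)})^T(z^*-z^{(k)})\\ f(x^{(k)})+\nabla f(x^{(k)})^T(x^*-x^{(k)})-f(x^*)+\varepsilon_kx^*\end{pmatrix}.\end{aligned}$$

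In view of (4.3), the first component is $O(e_k^2)$ by Proposition 4.1, and the second is $O(e_k^2)$ because $\nabla f$ is locally Lipschitzian. Therefore

$$\|w^{(k)}+d^{(k)}-w^*\|=O(e_k^2).\tag{4.4}$$

For small $e_k$, the left-hand side of (4.4) is at most $e_k/2$. The triangle inequality, together with (2.7), (3.1) and (3.3), then yields

$$e_k\le2\|d^{(k)}\|=O(\|H_k(w^{(k)})\|)=O(\beta_k).$$

Combining this with (2.7), (4.3), (4.4) and the local Lipschitz continuity of $H_{\rm NR}$, we obtain

$$\|H_k(w^{(k)}+d^{(k)})\|\le\|H_{\rm NR}(w^{(k)}+d^{(k)})\|+O(\mu_k+\varepsilon_k)=O(e_k^2)=O(e_k\beta_k).\tag{4.5}$$

By (4.4) and (4.5), there are $C,\delta>0$ and $k_0$ such that, whenever $k\ge k_0$ and $e_k\le\delta$,

$$\|w^{(k)}+d^{(k)}-w^*\|\le Ce_k^2,\qquad \|H_k(w^{(k)}+d^{(k)})\|\le Ce_k\beta_k.$$

Decrease $\delta$ so that $C\delta\le1/2$. For any such $k$, Step 2.2 accepts $w^{(k+1)}=w^{(k)}+d^{(k)}$, and

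$$e_{k+1}\le Ce_k^2\le e_k/2.$$

Thus $k+1$ is again such an index. At least one such index exists because $w^*$ is an accumulation point. Both (a) and (b) follow by induction. ∎

## 5 Concluding Remarks

Two features of [10] serve to keep $\nabla H_k(w^{(k)})$ close to the Clarke subdifferential of $H_{\rm NR}$ at $w^{(k)}$. They are the symmetry condition $\hat g(\alpha)-\alpha=\hat g(-\alpha)$ and the safeguard $\bar\mu_k$ of Remark 3.1. Proposition 4.1 makes this comparison unnecessary, and Theorem 4.1 holds without either feature.

The proofs in Section 3 use the cone and its smoothing only through self-duality, the projection inequality (2.4), the continuous differentiability of $P_\mu$, and the bounds (2.5) and (2.7). Beyond these facts, the structure of the second-order cone enters only in (4.2). There, the spectral vectors are either smooth near $z^*$ or can be chosen at $z^*$ to agree with those of $z$. This dichotomy fails for general symmetric cones, so the proof as written does not cover the setting of [12].

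## References

[1] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer-Verlag, New York, 2003.

[2] B. Chen and N. Xiu, *A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen-Mangasarian smoothing functions*, SIAM Journal on Optimization, 9 (1999), pp. 605–623.

[3] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Computational Optimization and Applications, 5 (1996), pp. 97–138.

[4] X. Chen, L. Qi and D. Sun, *Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities*, Mathematics of Computation, 67 (1998), pp. 519–540.

[5] X. D. Chen, D. Sun and J. Sun, *Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems*, Computational Optimization and Applications, 25 (2003), pp. 39–56.

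[6] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM Journal on Control and Optimization, 37 (1999), pp. 1150–1161.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[8] M. Fukushima, Z.-Q. Luo and P. Tseng, *Smoothing functions for second-order cone complementarity problems*, SIAM Journal on Optimization, 12 (2001), pp. 436–460.

[9] S. Hayashi, *Sequential injective algorithm for weakly univalent vector equation: with application to regularized smoothing Newton algorithm*, RIMS Kôkyûroku, 2069 (2018), pp. 130–140.

[10] S. Hayashi, N. Yamashita and M. Fukushima, *A combined smoothing and regularization method for monotone second-order cone complementarity problems*, Technical Report 2003-002, Department of Applied Mathematics and Physics, Kyoto University, 2003. Journal version: SIAM Journal on Optimization, 15 (2005), pp. 593–615. Our numbering and descriptions refer to the manuscript of January 20, 2003.

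[11] L. T. K. Hien and C. B. Chua, *A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities*, arXiv:1802.02563, 2018.

[12] L. Kong, J. Sun and N. Xiu, *A regularized smoothing Newton method for symmetric cone complementarity problems*, SIAM Journal on Optimization, 19 (2008), pp. 1028–1047.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, 29 (1962), pp. 341–346.

[14] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Mathematics of Operations Research, 18 (1993), pp. 227–244.

[15] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Mathematical Programming, 87 (2000), pp. 1–35.
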